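# A Sharp Distortion Threshold for Sparse Cluster Embeddings into $\ell_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster embedding replaces each cluster by a vector so that distances between vectors approximate average-linkage distances. For clusters in $\ell_1^d$, Lavastida, Lu, Moseley and Wang obtain distortion 5 with $d+1$ non-zero entries per vector. Distortion $1+\epsilon$ is known to be possible after a polylogarithmic increase in dimension.

This paper shows that embeddings into $\ell_1$ have a sharp threshold at distortion $\alpha^*=(\sqrt{17}-1)/2\approx1.5616$. For any fixed distortion above $\alpha^*$, $O(d)$ non-zero entries suffice, however many clusters there are. For any fixed distortion strictly between 1 and $\alpha^*$, the worst-case sparsity for $k\ge16^d$ clusters is $\Theta(d\log k)$. With $d+1$ non-zero entries, the optimal distortion is exactly $16/7$ in every dimension.

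**Keywords:** Average-linkage, Cluster Embeddings, Sparsity, Lower Bounds

## 1. Introduction

Average-linkage compares two clusters by the mean distance between a point of one and a point of the other. This quantity is slow to evaluate from its definition, and search tools designed for vectors do not apply to it directly. A *cluster embedding* addresses both problems by assigning a vector to each cluster. Its *distortion* is the factor by which vector distances may exceed average distances. Its *sparsity* is the number of non-zero entries per vector, which governs the cost of storing, comparing and hashing clusters.

**Sparsity of Cluster Embeddings:** Two constructions are known for $n$ points in $d$ dimensions. For $\ell_1$ distances, Abboud et al. (2019) reach accuracy $1+\epsilon$ by sampling. As reported by Lavastida et al. (2021), this multiplies the dimension by $\Omega(\epsilon^{-6}\log^3n)$. In search of a more concise representation, Lavastida et al. keep only a cluster's centroid and its mean deviation. Their embedding is $(d+1)$-sparse, with distortion 5 in $\ell_1$ and $5\sqrt3$ in $\ell_2$.

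**Research Challenges:** One might expect that a few more statistics per cluster would bring the distortion close to 1, with sparsity still independent of the size of the data. Counting alone does not rule this out, because the number of available coordinates is unlimited. For example, arbitrarily many equidistant clusters can be represented by 1-sparse vectors.

**Results:** We determine how far this approach can go when the target is $\ell_1$. Let
$$\alpha^*=\frac{\sqrt{17}-1}{2},$$
the positive root of $(\alpha-1)(\alpha+2)=2$. The following hold for $k$ clusters in $\ell_1^d$.

- Every fixed distortion $\alpha<\alpha^*$ requires sparsity $\Omega(d\log k)$ in the worst case, provided $k\ge16^d$. The embedding may depend arbitrarily on the whole clustering (Theorem 1).
- Distortion $\alpha^*+\epsilon$ is achieved by a deterministic $O(d/\epsilon)$-sparse embedding that processes each cluster separately (Theorem 3).
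- Distortion $1+\epsilon$ is achieved with sparsity $O(d\epsilon^{-3}\log k)$, so the lower bound has the right order in $d$ and $k$ (Theorem 5).
- The optimal distortion of $(d+1)$-sparse embeddings is $16/7$ for every $d$. It is attained by replacing the centroid with a trimmed mean (Theorem 6).

The threshold is the same for $\ell_p$ inputs with $p\in[1,2]$, as long as the target is $\ell_1$. By contrast, for Euclidean inputs and a Euclidean target, even dense embeddings need distortion $\sqrt{(2+\sqrt2)(1-1/d)}$ in the worst case. This exceeds $\alpha^*$ when $d\ge4$.

Our lower bounds concern embeddings of arbitrary clusterings. They are not running time bounds for average-linkage.

**A Lower Bound Technique - Spreading an Edge:** We place many copies of two mixed clusters between two points. Any small set of coordinates fails to separate some of these copies, so their distances must be realized elsewhere. Below distortion $\alpha^*$, this leaves the small set too little length to separate the two points. Their difference must therefore be spread over $\Omega(\log k)$ coordinates. Doing this on every edge of a hypercube multiplies the bound by $d$.

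**Paper Organization:** Section 2 fixes definitions. Section 3 proves the lower bound and Section 4 gives the matching embeddings. Section 5 treats sparsity $d+1$, and Section 6 treats other norms. The appendices contain the remaining proofs.

**Related Work:** The closest works are the two above. We take the private coordinate from Lavastida et al. (2021), and Theorem 5 follows the sampling idea of Abboud et al. (2019). Agarwal et al. (2012) study the same distance for uncertain points. Coresets for 1-median (Har-Peled and Kushal, 2007) give summaries, of size independent of $n$ and $k$, that determine average distances within $1+\epsilon$. Our lower bound therefore comes from requiring that summaries be compared by the $\ell_1$ norm.

Brinkman and Charikar (2005) and Lee and Naor (2004) prove dimension lower bounds for high-dimensional subsets of $\ell_1$. Nelson and Nguyen (2013) prove sparsity lower bounds for linear maps. Our threshold applies to non-linear maps and already appears for data on a line. As in Lee and Naor (2004), one step of the proof replaces $\ell_1$ by a distance that satisfies a diagonal inequality.

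## 2. Preliminaries

**Notation:** The symbol $\|\cdot\|$ denotes the $\ell_1$-norm, and $v_T$ is the restriction of $v$ to a set $T$ of coordinates. We identify a cluster with the uniform distribution on it. For distributions $A,B$, let $\mathrm{Avg}(A,B)=\mathbb E\|a-b\|$, where $a\sim A$ and $b\sim B$ are independent. We use this formula also when $A=B$. Throughout, $0<\epsilon\le1/2$.

**Cluster Embeddings:** A clustering is a finite collection of disjoint clusters. A map $\phi$ into the sequence space $\ell_1$ has distortion $\alpha$ if all distinct clusters satisfy
$$\mathrm{Avg}(A,B)\le\|\phi(A)-\phi(B)\|\le\alpha\,\mathrm{Avg}(A,B).\tag{1}$$
It is *$s$-sparse* if every image has at most $s$ non-zero entries.

Our constructions store a vector $z(A)\in\mathbb R^m$ in shared coordinates, and a number $r(A)\ge0$ in a *private* coordinate used by no other cluster. The result is $(m+1)$-sparse, with distances $\|z(A)-z(B)\|+r(A)+r(B)$. It is *oblivious* if $z(A)$ and $r(A)$ are computed from $A$ alone.

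**Families:** A *family* is a finite list of finitely supported distributions with rational probabilities, in which no point mass is repeated. Other distributions may be repeated, and (1) is then required between the copies.

All distances in a family are positive. Splitting its atoms into distinct nearby points gives a clustering whose distances are as close as we like to those of the family. Thus lower bounds for families transfer to clusterings with an arbitrarily small loss in distortion.

**Profiles:** The *profile* of a distribution $A$ on $\mathbb R$ is $x_A(t)=2\Pr[a\le t]-1$. The probability that $t$ separates $a$ and $b$ is $(1-x_A(t)x_B(t))/2$. Hence
$$\mathrm{Avg}(A,B)=\frac12\int(1-x_Ax_B)\,dt.\tag{2}$$
For $x,y\in[-1,1]$ we have
$$|x-y|\le1-xy=\frac{(x-y)^2}2+\frac{1-x^2}2+\frac{1-y^2}2.\tag{3}$$
In $\ell_1$, Avg is a sum over coordinates. So (2) and (3) give the classical energy inequality (see Székely and Rizzo, 2013):
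$$2\,\mathrm{Avg}(A,B)\ge\mathrm{Avg}(A,A)+\mathrm{Avg}(B,B).\tag{4}$$

**Rank Averages:** Let $A$ be uniform on a list $a_1\le\dots\le a_n$, and let $H:[-1,1]\to[-1,1]$ be non-decreasing. Define
$$L_H(A)=\frac12\sum_{i=1}^na_i\left[H\!\left(\frac{2i}n-1\right)-H\!\left(\frac{2(i-1)}n-1\right)\right].$$
Summation by parts gives
$$L_H(A)-L_H(B)=\frac12\int\big(H(x_B)-H(x_A)\big)\,dt.\tag{5}$$
If $H(\pm1)=\pm1$, then $H\circ x_A$ is the profile of a distribution $A^H$ whose mean is $L_H(A)$.

**Squared Hilbert Distances:** These are functions $Z(u,v)=\|f(u)-f(v)\|_2^2$ with $f$ a map into Hilbert space. They are closed under non-negative combinations and pointwise limits. We use two classical facts.

- If $Z$ is a squared Hilbert distance, then so is $1-e^{-\theta Z}$ for every $\theta>0$ (Schoenberg, 1938).
- On $\{0,1\}^d$, the mean of $Z$ over antipodal pairs is at most $d$ times its mean over edges (Enflo, 1969).

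## 3. Sparsity Lower Bounds for Average Distance

This section proves part (a) of the following theorem. Part (b) covers randomized embeddings in any dimension, and the short modification it needs is in Appendix B.

**Theorem 1** *For every $1\le\alpha<\alpha^*$ there is $c>0$ such that the following hold for all $d\ge1$.*

*(a) If $k\ge16^d$, there is a clustering in $\ell_1^d$ with at most $k$ clusters, each of size $O_\alpha(1)$, for which every embedding into $\ell_1$ with distortion $\alpha$ has sparsity at least $cd\log k$.*

*(b) If $0<\delta\le1/(2d^2)$, there is a clustering in $\ell_1^d$ with the following property. Every random $s$-sparse map that satisfies (1) for each fixed pair with probability at least $1-\delta$ has $s\ge cd\log(1/\delta)$.*

It suffices to prove this for families. Define $\eta$ by
$$8\eta=1+4q(1-q)-\alpha(1+2q^2).\tag{6}$$
The right side vanishes at $\alpha=\alpha^*$ and $q=1/(\alpha^*+2)$. Since $\alpha<\alpha^*$, we can fix a rational $q\in(0,1/2)$ with $\eta>0$. Note that $\eta<1$.

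**The Line:** We begin with two points $u,v$ at distance 1. Let $P$ put mass $1-q$ on $u$ and $q$ on $v$, and let $Q$ reverse these masses. The *gadget* on $\{u,v\}$ consists of $u$, $v$, and $N$ copies each of $P$ and $Q$. With $\tau=2q(1-q)$, its distances satisfy
$$\mathrm{Avg}(u,P)=\mathrm{Avg}(Q,v)=q,\qquad\mathrm{Avg}(P,Q)=1-\tau,\qquad\mathrm{Avg}(P,P)=\mathrm{Avg}(Q,Q)=\tau.$$
In particular, the path $u,P,Q,v$ has length $1+2q^2$.

**Lemma 2** *Let $N\ge\eta^{-1}(3/\eta)^m$, and let $\phi$ embed the gadget with distortion $\alpha$. Then $\|(\phi(u)-\phi(v))_T\|\le1-2\eta$ for every set $T$ of at most $m$ coordinates.*

**Proof** Let $\rho$ denote embedded distance measured outside $T$. On $T$, the images of the copies of $P$ lie in a ball of radius $\alpha q\le1$ around $\phi(u)_T$. By the standard volume bound, this ball is covered by at most $(3/\eta)^m$ balls of radius $\eta$. One of them contains at least $1/\eta$ copies. Any two of these copies are within $2\eta$ on $T$, so their $\rho$-distance is at least $\tau-2\eta$.

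Draw $\hat P,\hat P'$ independently and uniformly from these copies. They coincide with probability at most $\eta$, so $\mathbb E\rho(\hat P,\hat P')\ge\tau-3\eta$. Define $\hat Q,\hat Q'$ in the same way, independently. Applying (4) to the images outside $T$ gives
$$\mathbb E\rho(u,\hat P)\ge\frac{\tau-3\eta}2,\qquad\mathbb E\rho(\hat P,\hat Q)\ge\tau-3\eta,\qquad\mathbb E\rho(\hat Q,v)\ge\frac{\tau-3\eta}2.$$
The embedded path $u,\hat P,\hat Q,v$ has total length at most $\alpha(1+2q^2)$. By (6), its expected length on $T$ is at most
$$\alpha(1+2q^2)-2\tau+6\eta=1-2\eta.$$
The triangle inequality on $T$ finishes the proof. ■

This already settles $d=1$. If $\phi$ is $s$-sparse, then $\phi(u)-\phi(v)$ has norm at least 1 and at most $2s$ non-zero entries. Hence $2s>m$, and we may take $m=\Omega_\alpha(\log N)$.

**The Hypercube:** Different directions might share the same $\log N$ coordinates. To rule this out, we measure differences by a function that is quadratic on small entries and linear on large ones.

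**Proof [Proof of Theorem 1(a)]** Put a gadget with $N=\lfloor\sqrt k\rfloor$ on each edge of $\{0,1\}^d$, sharing the vertices. This family has $2^d(1+dN)\le4^dN\le k$ members. Let $m$ be the largest integer allowed by Lemma 2. We may assume that $k$ exceeds a constant depending on $\alpha$, since otherwise $d\log k$ is bounded. Then $m\ge1$ and $m=\Omega_\alpha(\log k)$.

Let $\phi$ be $s$-sparse with distortion $\alpha$. Set $\lambda=1/(\eta m)$ and
$$\Psi(w)=\sqrt{w^2+\lambda^2}-\lambda=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\theta w^2})\,e^{-\theta\lambda^2}\theta^{-3/2}\,d\theta.$$
By Schoenberg's theorem, $Z(u,v)=\sum_i\Psi(\phi(u)_i-\phi(v)_i)$ is a squared Hilbert distance. Moreover,
$$|w|-\lambda\le\Psi(w)\le\min\{|w|,\ w^2/(2\lambda)\}.$$

Suppose $u,v$ form an edge. By Lemma 2, the $m$ largest entries of $\phi(u)-\phi(v)$ have total magnitude at most $1-2\eta$. Every other entry therefore has magnitude at most $1/m$, and these magnitudes sum to at most $\alpha\le2$. Thus
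$$Z(u,v)\le1-2\eta+\frac1{\lambda m}=1-\eta.\tag{7}$$
If $u,v$ are antipodal, then $\phi(u)-\phi(v)$ has norm at least $d$ and at most $2s$ non-zero entries. Thus
$$Z(u,v)\ge d-2s\lambda.\tag{8}$$
Enflo's inequality gives $d-2s\lambda\le d(1-\eta)$, that is, $s\ge\eta^2dm/2$. ■

## 4. Matching Cluster Embeddings

The gadget uses only two mixtures of two points. We now show that no clustering forces a larger threshold.

**Theorem 3** *For every integer $m\ge5$, clusters in $\ell_1^d$ have a deterministic, oblivious, $(md+1)$-sparse embedding into $\ell_1$ with distortion $\alpha^*m/(m-4)$. Computing the image of $A$ takes $O(d(|A|\log|A|+m))$ arithmetic operations.*

We follow the decomposition (3). The private coordinates account exactly for its last two terms. The term $(x-y)^2/2$ is not a metric, so we replace it by $|G(x)-G(y)|$, where
$$G(x)=\int_0^x\big(\alpha^*-\max\{|u|,\beta\}\big)\,du,\qquad\beta=\sqrt{2\alpha^*-3}.$$
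The function $G$ is odd, has slope greater than $1/2$ on $[-1,1]$, and is concave on $[0,1]$. Also $G(1)=\alpha^*-(1+\beta^2)/2=1$, so $G(x)\ge x$ on $[0,1]$. The next lemma, proved in Appendix A, bounds the cost of the replacement.

**Lemma 4** *For all $x,y\in[-1,1]$,*
$$|G(x)-G(y)|+\frac{1-x^2}2+\frac{1-y^2}2\le\alpha^*(1-xy).$$

**Constructing the Embedding:** Divide $[-1,1]$ into $m$ equal closed intervals $I_1,\dots,I_m$. Let $G_i(x)$ be the point of $I_i$ nearest to $G(x)$. For $A$ on the line, set
$$z(A)=\big(L_{G_1}(A),\dots,L_{G_m}(A)\big),\qquad r(A)=\frac12\mathrm{Avg}(A,A)=\frac14\int(1-x_A^2)\,dt.$$
In $\mathbb R^d$, concatenate the vectors $z$ of the $d$ coordinates and add their values $r$. After sorting a coordinate, one pass through the ranks and intervals computes both.

**Proof [Proof of Theorem 3]** Both distances are sums over input coordinates, so assume $d=1$. Let $E=\|z(A)-z(B)\|+r(A)+r(B)$. Since $\sum_i|G_i(x)-G_i(y)|=|G(x)-G(y)|$, equations (2) and (5) and Lemma 4 give $E\le\alpha^*\mathrm{Avg}(A,B)$.

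For the lower bound we must control cancellation in (5). Say that $I_i$ is *spanned* at $t$ if it lies between $G(x_A(t))$ and $G(x_B(t))$. Suppose this happens with $x_A(t)>x_B(t)$. Profiles are non-decreasing, so $G_i(x_A)=\max I_i$ from $t$ onwards, and $G_i(x_B)=\min I_i$ up to $t$. Hence $G_i(x_A)-G_i(x_B)$ never changes sign. The other case is symmetric. It follows that
$$2\,|L_{G_i}(A)-L_{G_i}(B)|\ge\frac2m\,\big|\{t:I_i\text{ is spanned at }t\}\big|.$$

Fix $t$, and write $x=x_A(t)$, $y=x_B(t)$ and $h=|x-y|$. The intervals spanned at $t$ have total length at least $\max\{0,|G(x)-G(y)|-4/m\}$. We claim this is at least $h^2/2-4h/m$. For $h\le1$, the claim follows from $|G(x)-G(y)|\ge h/2$. For $h>1$, the numbers $x,y$ have opposite signs, and it follows from $|G(x)-G(y)|\ge h\ge h^2/2$.

Summing over $i$ and using (3),
$$2E\ge\int\left(1-x_Ax_B-\frac4m|x_A-x_B|\right)dt\ge2\left(1-\frac4m\right)\mathrm{Avg}(A,B).$$
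Scaling the embedding by $m/(m-4)$ proves the theorem. ■

**Below the Threshold:** Sampling matches both parts of Theorem 1 for every fixed $\alpha\in(1,\alpha^*)$. The proof is in Appendix A.

**Theorem 5** *For $0<\delta\le1/2$, clusters in $\ell_1^d$ have a random oblivious embedding of sparsity $O(d\epsilon^{-3}\log(1/\delta))$ under which each pair satisfies (1) with $\alpha=1+\epsilon$ with probability at least $1-\delta$. In particular, any $k\ge2$ clusters embed into $\ell_1$ with distortion $1+\epsilon$ and sparsity $O(d\epsilon^{-3}\log k)$.*

## 5. Embeddings with One Additional Coordinate

We now return to the sparsity used by Lavastida et al. (2021).

**Theorem 6** *For every $d\ge1$, clusters in $\ell_1^d$ have an oblivious $(d+1)$-sparse embedding into $\ell_1$ with distortion $16/7$, computable in linear time. For every $d\ge1$ and $\alpha<16/7$, some clustering in $\ell_1^d$ has no $(d+1)$-sparse embedding into $\ell_1$ with distortion $\alpha$.*

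**Constructing the Embedding:** Let $H$ be odd and non-decreasing with $H(1)=1$. Let $z(A)$ apply $L_H$ to each coordinate, and put $r(A)=\mathrm{Avg}(A,z(A))$. By the triangle inequality, the embedded distance $E$ is at least $\mathrm{Avg}(A,B)$.

On the line, Jensen's inequality gives $r(A)\le\mathrm{Avg}(A,A^H)$. By (2) and (5),
$$2E\le\int\big(|H(x_A)-H(x_B)|+2-x_AH(x_A)-x_BH(x_B)\big)\,dt.$$
Put $W(u)=1+(1-u)H(u)$. The integrand equals $W(u)+W(v)$ for $u=-\min\{x_A,x_B\}$ and $v=\max\{x_A,x_B\}$. Summing over coordinates, the distortion is at most $\alpha$ whenever
$$W(u)+W(v)\le\alpha(1+uv)\quad\text{for all }u,v\in[-1,1].\tag{9}$$

For the converse, we show that any $(d+1)$-sparse guarantee yields, locally, an embedding by centers and deviations. A *rational pair* is a distribution with positive rational masses on two distinct points of $\mathbb Q^d$. The next lemma is proved in Appendix B.

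**Lemma 7** *Suppose every clustering in $\ell_1^d$ has a $(d+1)$-sparse embedding into $\ell_1$ with distortion $\alpha$. Then there is an open ball in which every point or rational pair $X$ has a center $c_X\in\mathbb R^d$, with $c_X=X$ for points, such that*
$$\|c_X-c_Y\|+\mathrm{Avg}(X,c_X)+\mathrm{Avg}(Y,c_Y)\le\alpha\,\mathrm{Avg}(X,Y).$$

**Proof [Proof of Theorem 6]** Let $H(u)$ be $8u/7$ clipped to $[-1,1]$. Then $L_H$ is the mean after removing mass $1/16$ from each end, which linear-time selection computes.

We check (9) for $\alpha=16/7$. On $[-1,-7/8]$ we have $W(u)=u$, so both sides are affine there in each variable. It suffices to consider $u,v\in\{-1\}\cup[-7/8,1]$. If $u=-1$, the claim reads $(1-v)H(v)\le\frac{16}7(1-v)$, which holds. The case $v=-1$ is symmetric. Otherwise $H(u)\le8u/7$ and $H(v)\le8v/7$, so
$$\frac{16}7(1+uv)-W(u)-W(v)\ge\frac87\left(u+v-\frac12\right)^2\ge0.$$

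For the lower bound, suppose distortion $\alpha$ is always achievable. Take an axis-parallel segment with rational endpoints inside the ball of Lemma 7, and rescale it to $[-1,1]$. Projecting the centers onto this segment increases none of the distances in the lemma.

Let $X$ be uniform on $\{-1,1\}$, and orient the segment so that $c_X\le0$. Let $Y$ put mass $3/4$ on $1$ and $1/4$ on $-1$, and write $c=c_Y$. Then $\mathrm{Avg}(X,c_X)=\mathrm{Avg}(X,Y)=1$, $\mathrm{Avg}(Y,c)=1-c/2$ and $\mathrm{Avg}(Y,1)=1/2$. The pairs $(X,Y)$ and $(Y,1)$ give
$$2+\frac c2\le\alpha,\qquad2-\frac{3c}2\le\frac\alpha2.$$
Three times the first inequality plus the second gives $8\le7\alpha/2$. ■

A closely related quadratic optimization gives the least covariance of two posterior beliefs (Arieli et al., 2021). We do not use that result.

## 6. Euclidean and Other $\ell_p$ Distances

For $p\in[1,2]$, the space $\ell_p^d$ embeds linearly with distortion $1+\epsilon$ into $\ell_1^{d'}$ with $d'=O_{p,\epsilon}(d)$ (Figiel et al., 1977; Johnson and Schechtman, 1982). We compose this map with Theorem 3. Since all $\ell_p$ norms agree on a coordinate axis, Theorem 1 with $d=1$ also applies.

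**Corollary 8** *Fix $p\in[1,2]$. Clusters under average $\ell_p^d$ distance embed into $\ell_1$ with any fixed distortion above $\alpha^*$ and sparsity $O(d)$. Any fixed distortion below $\alpha^*$ requires sparsity $\Omega(\log k)$ for $k$ clusters in the worst case.*

For Euclidean inputs with $d\ge4$, no Euclidean target achieves this distortion. Appendix B proves the following bound.

**Theorem 9** *Let $d\ge2$. If every clustering in $\ell_2^d$ embeds into Hilbert space with distortion $\alpha$, then $\alpha^2\ge(2+\sqrt2)(1-1/d)$.*

In the other direction, (9) improves the bound $5\sqrt3$ without changing the embedding.

**Proposition 10** *The Euclidean embedding of Lavastida et al. (2021) has distortion at most $\sqrt{15}$.*

**Proof** Its distance is $\sqrt{3(g^2+r_A^2+r_B^2)}$, where $g$ is the distance between the centroids and $r_A,r_B$ are the mean deviations from them. This is at least $g+r_A+r_B\ge D$, where $D=\mathrm{Avg}(A,B)$.

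For $H(u)=u$, condition (9) holds with $\alpha=3$, since the difference of its sides is $(1-u)(1-v)+(u+v)^2$. So $g+r_A+r_B\le3D$ in $\ell_1$. Linear maps preserve centroids, so the embeddings above transfer this inequality to $\ell_2$ as $\epsilon\to0$.

Jensen's inequality gives $g\le D$ and $r_A\le\mathrm{Avg}(A,A)\le2D$, and likewise $r_B\le2D$. Three numbers in $[0,2D]$ with sum at most $3D$ have squares summing to at most $5D^2$. ■

## 7. Conclusions and Future Work

For embeddings of $\ell_1^d$ clusters into $\ell_1$, sparsity $d+1$ permits distortion exactly $16/7$. Sparsity $O(d)$ permits any fixed distortion above $(\sqrt{17}-1)/2$. Below that value, sparsity must grow logarithmically with the number of clusters.

We have not determined the sparsity at distortion exactly $\alpha^*$, nor the optimal sparsity for non-oblivious embeddings when $d$ is much larger than $\log k$. For Euclidean targets, the best dimension-free distortion remains open between $\sqrt{2+\sqrt2}$ and $\sqrt{15}$.

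## References

A. Abboud, V. Cohen-Addad, and H. Houdrouge. Subquadratic high-dimensional hierarchical clustering. In *NeurIPS*, 2019.

P. K. Agarwal, A. Efrat, S. Sankararaman, and W. Zhang. Nearest-neighbor searching under uncertainty. In *PODS*, 2012.

I. Aharoni, B. Maurey, and B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 52, 1985.

I. Arieli, Y. Babichenko, F. Sandomirskiy, and O. Tamuz. Feasible joint posterior beliefs (through examples). *ACM SIGecom Exchanges*, 19(1), 2021.

H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proc. AMS*, 88, 1983.

B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *J. ACM*, 52(5), 2005.

P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8, 1969.

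T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139, 1977.

S. Har-Peled and A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. *Discrete Comput. Geom.*, 37, 2007.

W. B. Johnson and G. Schechtman. Embedding $\ell_p^m$ into $\ell_1^n$. *Acta Math.*, 149, 1982.

T. Lavastida, K. Lu, B. Moseley, and Y. Wang. Scaling average-linkage via sparse cluster embeddings. In *ACML*, PMLR 157, 2021.

J. R. Lee and A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal.*, 14, 2004.

J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *STOC*, 2013.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 44, 1938.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 143, 2013.

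## Appendix A. Cluster Embedding Proofs

**Proof of [Lemma 4]** Write $\alpha=\alpha^*$ and $U(u)=G(u)+(1-u^2)/2$. Substituting $u=-\min\{x,y\}$ and $v=\max\{x,y\}$, it suffices to show that
$$\Phi(u,v):=U(u)+U(v)-\alpha(1+uv)\le0\quad\text{on }[-1,1]^2.$$
We have $U(\pm1)=\pm1$ and
$$U'(u)=\begin{cases}\alpha&-1\le u\le-\beta,\\ \alpha-\beta-u&-\beta\le u\le\beta,\\ \alpha-2u&\beta\le u\le1.\end{cases}$$
Thus $U$ is continuously differentiable and $|U'|\le\alpha$. It follows that $U(u)\le-1+\alpha(1+u)$ and $U(u)\le1+\alpha(1-u)$. These inequalities say that $\Phi\le0$ on the boundary of the square.

Suppose $\Phi$ attains its maximum at an interior point $(u,v)$ with $u<\beta$. The gradient vanishes there. The function $U'$ is 1-Lipschitz near $u$ and 2-Lipschitz everywhere. For small $h>0$, therefore,
$$\Phi(u+3h,v-2h)-\Phi(u,v)\ge\left(-\tfrac92-4+6\alpha\right)h^2>0,$$
a contradiction. By symmetry, any interior maximum lies in $[\beta,1]^2$.

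Put $u_0=2-\alpha$. The equation $\alpha^2+\alpha=4$ gives $(2+\alpha)u_0=\alpha$. On $[\beta,1]$ we have $U(u)=u_0+\alpha u-u^2$, and expanding gives
$$\Phi(u,v)=-(u-u_0)^2-(v-u_0)^2-\alpha(u-u_0)(v-u_0).$$
This is non-positive because $0<\alpha<2$. □

**Proof of [Theorem 5]** Let $H(x)=x$ if $|x|\le1-\epsilon$, and $H(x)=\operatorname{sign}(x)$ otherwise. For all $x,y\in[-1,1]$,
$$1-xy\le1-H(x)y+|x-H(x)|\le\frac{1-xy}{1-\epsilon}.\tag{10}$$
Indeed, if $x>1-\epsilon$, the middle expression is $2-x-y$. It exceeds $1-xy$ by $(1-x)(1-y)$, which lies in $[0,\epsilon(2-x-y)]$. The case $x<-1+\epsilon$ is symmetric, and the remaining case is immediate.

Let $A_1,\dots,A_d$ be the coordinate distributions of $A$. Let $\tilde A$ be the product of the distributions $A_j^H$, and put
$$r(A)=\frac12\sum_j\int|x_{A_j}-H(x_{A_j})|\,dt.$$
Write $D=\mathrm{Avg}(A,B)$. Applying (10) once in each variable and integrating gives
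$$D\le\mathrm{Avg}(\tilde A,\tilde B)+r(A)+r(B)\le(1-\epsilon)^{-2}D.$$

Next let $a,b$ lie in the supports of $\tilde A,\tilde B$. If $a_j\le t<b_j$, then $x_{A_j}(t)\ge-1+\epsilon$ and $x_{B_j}(t)\le1-\epsilon$. Hence $1-x_{A_j}(t)x_{B_j}(t)\ge\epsilon$. The same holds if $b_j\le t<a_j$. By (2), $\|a-b\|\le2D/\epsilon$. For independent draws, $\|a-b\|$ has mean at most $4D$, and so variance at most $8D^2/\epsilon$.

Let $z(A)$ be the concatenation of $m$ independent draws from $\tilde A$, divided by $m$. Different clusters use independent draws. By Bernstein's inequality, $\|z(A)-z(B)\|$ is within $\epsilon D$ of $\mathrm{Avg}(\tilde A,\tilde B)$ except with probability $2e^{-m\epsilon^3/17}$.

Take $m=\lceil17\epsilon^{-3}\ln(2/\delta)\rceil$ and scale by $1/(1-\epsilon)$. This gives distortion $1+O(\epsilon)$, and we adjust $\epsilon$ by a constant factor. The last statement follows from a union bound with $\delta=k^{-2}$. □

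## Appendix B. Lower Bound Proofs

### B.1. Randomized Embeddings

**Proof of [Theorem 1(b)]** We may assume that $\delta$ is below a constant depending on $\alpha$, since otherwise $d\log(1/\delta)$ is bounded. Use the hypercube family with $N=\lfloor\delta^{-1/8}\rfloor$. Define $m,\lambda,Z$ as in part (a), so that $m=\Omega_\alpha(\log(1/\delta))$.

Put $R=2d/\eta$ and $Z'=R(1-e^{-Z/R})$. This is a squared Hilbert distance, and $Z-Z^2/(2R)\le Z'\le\min\{Z,R\}$.

A gadget has at most $8N^2$ pairs, so (7) fails for a given edge with probability at most $8\delta^{3/4}$. Since $d\le\delta^{-1/2}$, every edge has
$$\mathbb EZ'\le1-\eta+16\delta^{1/4}/\eta.$$
If $2s\lambda\ge d$, we are done. Otherwise (8) holds for each antipodal pair with probability at least $1-\delta$, and monotonicity of $Z'$ in $Z$ gives
$$\mathbb EZ'\ge d-2s\lambda-\eta d/4-\delta d.$$
Take expectations in Enflo's inequality. For small $\delta$ we obtain $2s\lambda\ge\eta d/2$, so $s\ge\eta^2dm/4$. □

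### B.2. The Structure of $(d+1)$-Sparse Embeddings

**Proof of [Lemma 7]** *Step 1: an infinite family.* Form a list $X_1,X_2,\dots$ containing each point of $\mathbb Q^d$ once and each rational pair infinitely often. Its first $n$ members have $(d+1)$-sparse images $v_1^n,\dots,v_n^n$ with distortion $\alpha+1/n$. Number coordinates in order of first use, so that $v_i^n$ is supported on the first $(d+1)i$ coordinates.

Pass to a subsequence on which each entry of $v_1^n$ converges in $[-\infty,\infty]$. Let $J$ be the set of entries with infinite limit. For fixed $i$, the distance $\|v_i^n-v_1^n\|$ is bounded, so the support of $v_i^n$ eventually contains $J$. Hence $v_i^n-(v_1^n)_J$ is bounded and eventually $(d+1)$-sparse. A diagonal subsequence converges to a $(d+1)$-sparse embedding of the entire list with distortion $\alpha$. On points, it extends continuously to a map $h:\mathbb R^d\to\ell_1$, and (1) is preserved.

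*Step 2: private mass.* For each rational pair $X$, the images of its copies are bounded. Choose a sequence of distinct copies whose images $v_{X,n}$ converge coordinatewise to some $z_X$, with $\|v_{X,n}-z_X\|\to r_X$. For every $w\in\ell_1$, dominated convergence gives
$$\|v_{X,n}-w\|\to\|z_X-w\|+r_X.$$
This is the $\ell_1$ case of the lemma of Brezis and Lieb (1983). For a point $x$, put $z_x=h(x)$ and $r_x=0$. Taking limits in (1), one argument at a time, gives
$$\mathrm{Avg}(X,Y)\le\|z_X-z_Y\|+r_X+r_Y\le\alpha\,\mathrm{Avg}(X,Y)\tag{11}$$
for all points and rational pairs, including $X=Y$.

In particular, $r_X>0$ for a rational pair. If $z_X$ had $d+1$ non-zero entries, then $v_{X,n}$ would eventually have the same support and would converge in norm, giving $r_X=0$. So $z_X$ is $d$-sparse. By (11), $z_X\to h(x)$ as the support of $X$ shrinks to $x$. Thus every $h(x)$ is also $d$-sparse.

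*Step 3: centers.* Choose $x_0$ for which the support $T$ of $h(x_0)$ is largest. Every vector close to $h(x_0)$ has support containing $T$. Hence $h$ maps a neighborhood of $x_0$ continuously and injectively into $\mathbb R^T$, where $|T|\le d$. Brouwer's invariance of domain theorem states that a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ has open image. It follows that $|T|=d$ and that the image contains a neighborhood of $h(x_0)$ in $\mathbb R^T$.

If $X$ is supported close enough to $x_0$, then $z_X$ is $d$-sparse and close to $h(x_0)$. Therefore $z_X=h(c_X)$ for some $c_X$. Applying (11) to $X$ and the point $c_X$ gives $r_X\ge\mathrm{Avg}(X,c_X)$. Also $\|z_X-z_Y\|\ge\|c_X-c_Y\|$. The upper bound in (11) now gives the lemma. □

### B.3. Euclidean Targets

**Proof of [Theorem 9]** Here Avg uses the $\ell_2$-norm. We first symmetrize the embedding, following the averaging idea of Aharoni et al. (1985).

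Consider all finitely supported distributions on $\mathbb R^d$ with rational probabilities. Let $\mathcal K$ be the set of squared Hilbert distances $K$ on them that satisfy $\mathrm{Avg}^2/\alpha^2\le K\le\mathrm{Avg}^2$ on distinct pairs. This set is convex and compact under pointwise convergence. It is non-empty by the hypothesis and Tychonoff's theorem.

A similarity $g$ of ratio $\theta$ acts on $\mathcal K$ by $K\mapsto\theta^{-2}K(g\,\cdot,g\,\cdot)$. The Markov–Kakutani theorem states that commuting continuous affine self-maps of a non-empty compact convex set have a common fixed point. Apply it to translations, and then to dilations acting on the translation-invariant members. Finally, average over signed coordinate permutations. This gives $K\in\mathcal K$ invariant under all three types of map. Let $\phi$ realize $K$, with $\phi(0)=0$.

On each line of points, $\phi$ multiplies distances by a constant. Since Hilbert space is strictly convex, $\phi$ is linear on $\mathbb R^d$. Invariance then gives $K(x,y)=\gamma\|x-y\|_2^2$ for some $0<\gamma\le1$.

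If $X$ is symmetric about a point $x$, put $\psi(X)=\phi(X)-\phi(x)$. Since $K(X,x+w)=K(X,x-w)$ for all $w$, the vector $\psi(X)$ is orthogonal to $\phi(\mathbb R^d)$. For $X,Y$ symmetric about $x,y$, we obtain
$$K(X,Y)=\gamma\|x-y\|_2^2+\|\psi(X)-\psi(Y)\|_2^2.$$
Let $\kappa=d/(d-1)$. Among any $d$ vectors of norm at most $r$, some two have squared distance at most $2\kappa r^2$, because the squared pairwise distances sum to at most $d^2r^2$. We apply this twice.

First, let $X_i$ be uniform on $\{e_i,-e_i\}$. From $\mathrm{Avg}(X_i,e_i)=1$ we get $\|\psi(X_i)\|_2^2\le1-\gamma$. Since $\mathrm{Avg}(X_i,X_j)=\sqrt2$ for $i\ne j$,
$$\kappa\alpha^2(1-\gamma)\ge1.$$

Second, let $y_i=e_i/(\gamma\sqrt2)$. Let $Y_i$ put mass $1-2q$ on $y_i$ and mass $q$ on each of $y_i\pm e_i/(2q)$. From $\mathrm{Avg}(Y_i,y_i)=1$ we get $\|\psi(Y_i)\|_2\le1$. So some distinct pair has $K(Y_i,Y_j)\le\kappa(1/\gamma+2)$. As $q\to0$ through the rationals, $\mathrm{Avg}(Y_i,Y_j)\to1/\gamma+2$ for all $i\ne j$. Therefore
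$$\kappa\alpha^2\ge2+1/\gamma.$$

The first inequality gives $\kappa\alpha^2\ge2+\sqrt2$ when $\gamma\ge1/\sqrt2$. The second gives the same bound when $\gamma\le1/\sqrt2$. □
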